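# Johnson's Algorithm for Maximum Satisfiability under the Best Variable Order

Claude

*Autonomous unpublished manuscript*

Johnson's algorithm for the Maximum Satisfiability problem assigns the variables greedily in a given order and has performance ratio 2/3. We ask how much is gained by running it in several orders and keeping the best result. If all orders are allowed, the result is optimal for MAX 2-SAT, the ratio is exactly 22/27 for MAX 3-SAT, and the ratio lies between 13/16 and 22/27 for clauses of unrestricted length. If $K\ge2$ orders of the $n$ variables must be fixed before the instance is seen, the best attainable ratio is $2/3+\Theta(n^{-1/(K-1)})$, with absolute constants. Thus $\Theta(\log n)$ fixed orders are necessary and sufficient to improve on 2/3 by a small constant.

## 1. INTRODUCTION

Johnson's Algorithm [5] is the classical greedy algorithm for the Maximum Satisfiability problem (MAX-SAT). Yannakakis [11] interpreted it as the method of conditional expectations applied to a uniformly random assignment. Chen, Friesen, and Zheng [1] proved that its performance ratio is exactly 2/3, and Engebretsen [3] simplified their proof.

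At the end of [1], the authors observe that their worst-case instances are solved optimally once the variables are reordered, and they ask about a random order. Costello, Shapira, and Tetali [2] showed that a random order has ratio at least $2/3+c$ for a small constant $c>0$. Poloczek and Schnitger [9] showed that this ratio is at most $2\sqrt{15}-7<3/4$. Poloczek [8] proved an upper bound of about 0.729 for deterministic greedy algorithms that choose the order adaptively from restricted information. Other decision rules reach 3/4, using randomization [9] or a second pass [10].

The observation in [1] raises a different question, which to our knowledge has not been studied. *Is a bad result always the fault of the order, and how many orders must be tried to repair it?* There are two reasons to ask this.

- The ratio under the best order is the limit of every ordering heuristic for Johnson's Algorithm, including those that are randomized, adaptive, or computationally unbounded. The bounds in [8, 9] do not apply to all such heuristics.
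- A short list of orders fixed in advance gives a deterministic algorithm whose runs are independent of each other and are as simple as the original algorithm.

We show that some order produces an optimal assignment when every clause has at most two literals. With at most three literals, some order attains $22/27\approx0.8148$ of the optimum, and this bound is tight. With clauses of any length, some order attains $13/16=0.8125$. The best earlier lower bound that we know of for general instances is the one implied by [2]. Our orders are built from an optimal assignment, so these are existence results. They do not improve the best polynomial-time ratio for MAX-SAT.

For $K\ge2$ orders fixed in advance, we determine the gain over 2/3 within a constant factor, for all $n$ and $K$. In particular, any $o(\log n)$ orders leave the ratio at $2/3+o(1)$, even on satisfiable instances of MAX 2-SAT, where some order is optimal. Related models have been considered before. Pena and Borodin [7] take the best of several online algorithms for MAX-SAT, all reading the variables in the same order. Kesselheim, Kleinberg, and Niazadeh [6] replace a random order by a small family of orders in the secretary problem.

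The main difficulty in finding a good order is that the order controls which variable is assigned next, but not the value it receives. It may happen that every available move contradicts the optimal assignment. We show that a suitable order still collects the quadratic part of the objective function, which is the same for an assignment and its complement. Applying this to a random subset of the variables keeps the terms of higher degree small.

Section 2 fixes the notation, and Section 3 proves the main lemma. Section 4 treats the best order, and Section 5 treats fixed orders. The Appendix shows that $O(\varepsilon^{-2}\log n)$ fixed orders attain $\sqrt2/2-\varepsilon$, while exponentially many are needed to attain 3/4.

## 2. PRELIMINARY

An instance $\phi$ is a set of clauses $C$ with weights $w_C>0$ on the variables $x_1,\dots,x_n$. No variable occurs twice in a clause. In MAX $k$-SAT every clause has at most $k$ literals. We write $\mathrm{wt}_{\rm tot}$ for the total weight of the clauses and $\mathrm{wt}_{\rm opt}$ for the weight of an optimal assignment.

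Consider a moment at which some variables have been assigned. The other variables, and their literals, are *active*. Let LEFT be the set of clauses not yet satisfied. A clause in LEFT with $k\ge0$ active literals has *measure* $M(C)=w_C/2^k$, and a satisfied clause has measure 0. Put

$$\Phi=\sum_C M(C),\qquad g(x)=\sum_{C\ni x}M(C)-\sum_{C\ni\bar x}M(C).$$

We call $g(x)$ the *bias* of the active variable $x$.

Johnson's Algorithm *processes* $x$ by setting it TRUE if $g(x)\ge0$ and FALSE otherwise. Encode the chosen value by $\sigma=+1$ or $\sigma=-1$, respectively. A clause containing the literal made true loses its measure, and a clause containing the opposite literal has its measure doubled. Hence

$$\text{processing }x\text{ decreases }\Phi\text{ by }\sigma g(x)=|g(x)|.\tag{1}$$

When all variables have been processed, $\Phi$ is the weight of the unsatisfied clauses.

Let $J(\phi,\pi)$ be the weight satisfied when the variables are processed in the order $\pi$. Define

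$$\beta_k=\inf_{\phi}\max_{\pi}\frac{J(\phi,\pi)}{\mathrm{wt}_{\rm opt}(\phi)},$$

where $\phi$ ranges over the instances of MAX $k$-SAT. Define $\beta$ in the same way over all instances. For fixed orders, define

$$\rho(n,K)=\max_{\pi_1,\dots,\pi_K}\ \inf_\phi\ \max_{i}\frac{J(\phi,\pi_i)}{\mathrm{wt}_{\rm opt}(\phi)},$$

where $\phi$ ranges over all instances on $x_1,\dots,x_n$.

As noted in [1], interchanging $x$ and $\bar x$ in an instance affects only the way ties are broken. Our lower bounds hold for every way of breaking ties. In proving them we may therefore assume that

$$\text{the all-TRUE assignment is optimal.}\tag{2}$$

Under (2), $\mathrm{wt}_{\rm opt}$ is the weight of the clauses that contain a positive literal.

## 3. THE MAIN LEMMA

Fix a moment in the execution and a set $T$ of active variables. The procedure in Fig. 1 chooses an order for $T$.

> **Following the Total Bias.**
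>
> **while** $T$ contains an active variable **do**
>
> 1. let $G$ be the sum of the biases of the active variables in $T$;
> 2. choose an active variable in $T$ whose bias is positive if $G>0$, negative if $G<0$, and arbitrary if $G=0$;
> 3. process this variable.

**FIG. 1.** Ordering a set of variables.

For a clause $C$, let $a_T(C)$ and $b_T(C)$ be the numbers of its positive and negative literals on variables of $T$. Put

$$\psi(a,b)=2^{a+b}-(a+b)-1-2ab.$$

**LEMMA 3.1.** *Let $\Phi'$ be the total measure after the procedure in Fig. 1. Then*

$$\Phi'\le\Phi-\Big|\sum_{x\in T}g(x)\Big|+\sum_C M(C)\,\psi\big(a_T(C),b_T(C)\big),$$

*where the right side is evaluated before the procedure starts.*

*Proof.* Let $y_1,\dots,y_q$ be the variables of $T$ in the order processed. Let $\sigma_t$ be the value given to $y_t$, and let $g_t$ be its bias when it is processed. Let $G_t$ be the sum of the biases of $y_{t+1},\dots,y_q$ after $t$ steps. Finally, let $H_t$ be the change that step $t$ causes in the sum of the biases of $y_{t+1},\dots,y_q$. Then

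$$G_t=G_{t-1}-g_t+H_t.$$

The choice of $y_t$ ensures that $\sigma_tG_{t-1}=|G_{t-1}|$. Therefore

$$|G_t|\ge\sigma_tG_t=|G_{t-1}|-|g_t|+\sigma_tH_t.$$

Sum over $t$ and use $G_q=0$. By (1), we obtain

$$\Phi'=\Phi-\sum_t|g_t|\le\Phi-|G_0|-\sum_t\sigma_tH_t.\tag{3}$$

It remains to bound the contribution of one clause $C$ to $-\sum_t\sigma_tH_t$. Let $M$ be its measure at the start. List its $r=a_T(C)+b_T(C)$ literals on $T$ in the order processed, and let $\epsilon_i=\pm1$ be the sign of the $i$th literal. The contribution is zero if $r=0$, so assume $r\ge1$. Let $j\ge1$ be the position of the first of these literals that is made true, with $j=r$ if there is none.

For $i\le j$, the measure of $C$ is $2^{i-1}M$ just before the $i$th literal is assigned. There are two cases.

- If the literal is made true, then $\sigma=\epsilon_i$ and the measure changes by $-2^{i-1}M$.
- If it is made false, then $\sigma=-\epsilon_i$ and the measure changes by $+2^{i-1}M$.

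In both cases, $\sigma$ times the change equals $-\epsilon_i2^{i-1}M$. The change enters the bias of the variable of the $l$th literal with sign $\epsilon_l$. Hence the contribution of $C$ is

$$M\sum_{i\le j}2^{i-1}\epsilon_i\sum_{l>i}\epsilon_l=M\sum_{i\le j}2^{i-1}(r-i-2D_i),$$

where $D_i$ is the number of $l>i$ with $\epsilon_l\ne\epsilon_i$.

For $i\le j$, the $i$th summand is at most $2^{i-1}(r-i)-2D_i$. For $i>j$, this last expression is nonnegative, since $i\ge2$ and $D_i\le r-i$. So the contribution is at most

$$M\sum_{i=1}^r\big(2^{i-1}(r-i)-2D_i\big)=M\big(2^r-r-1-2a_T(C)b_T(C)\big).$$

Together with (3), this proves the lemma. ∎

## 4. BOUNDS FOR THE BEST ORDER

For short clauses the lemma loses nothing. The following consequence is elementary and may be folklore.

**THEOREM 4.1.** *Every instance of MAX 2-SAT has an order in which Johnson's Algorithm constructs an optimal assignment. Thus $\beta_2=1$.*

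*Proof.* Assume (2), and apply Lemma 3.1 at the start with $T$ the set of all variables. Use $-|\sum g(x)|\le-\sum g(x)$. A clause with $a$ positive and $b$ negative literals then contributes

$$w_C\,2^{-(a+b)}\big(1-a+b+\psi(a,b)\big)$$

to the bound on $\Phi'$. This is 0 for $(a,b)=(1,0),(2,0),(1,1)$, and it is $w_C$ for $(a,b)=(0,1),(0,2)$. Hence $\Phi'\le\mathrm{wt}_{\rm tot}-\mathrm{wt}_{\rm opt}$. ∎

For longer clauses we apply the lemma to a random set of variables.

**LEMMA 4.2.** *Let $0\le s\le1$ and $s^2\le\lambda\le1$, and put*

$$c_k=2^{-k}\big((1+s)^k-ks-2s^2(k-1)+\lambda(k-2)\big).$$

*Suppose that $c_k\le c$ for every $k$ from 1 up to the length of the longest clause of $\phi$. Then some order $\pi$ has $J(\phi,\pi)\ge(1-c)\,\mathrm{wt}_{\rm opt}$.*

*Proof.* Assume (2). We build the order in three stages.

1. As long as some active variable has positive bias, process it.
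2. Put each remaining variable into $T$ independently with probability $s$, and process $T$ as in Fig. 1.
3. Process the other variables in any order.

Consider the moment at the end of the first stage. For $C\in\mathrm{LEFT}$, let $a$ and $b$ be the numbers of its active positive and negative literals, and let $k=a+b$. Only the value TRUE has been assigned so far. Thus $a\ge1$ exactly when $C$ is satisfied by the optimal assignment. No active variable has positive bias, so

$$\sum_{C\in\mathrm{LEFT}}M(C)(a-b)=\sum_{x\text{ active}}g(x)\le0.\tag{4}$$

The numbers $a_T(C)$ and $b_T(C)$ are independent binomial variables, which gives

$$\mathbf E\,\psi\big(a_T(C),b_T(C)\big)=(1+s)^k-ks-1-2s^2ab.$$

The third stage does not increase $\Phi$. Apply Lemma 3.1, discard the absolute value term, and subtract $\lambda$ times the nonpositive quantity (4). The expected weight of the unsatisfied clauses is then at most $\sum_{C\in\mathrm{LEFT}}w_C\,f(a,b)$, where

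$$f(a,b)=2^{-k}\big((1+s)^k-ks-2s^2ab-\lambda(a-b)\big).$$

*Case 1.* Suppose $a=0$. Since $\lambda\le1$ and $2^k-(1+s)^k\ge k(1-s)$, we have $f(0,k)\le1$.

*Case 2.* Suppose $a\ge1$. For fixed $k$, the function $f(a,k-a)$ is convex in $a$, so its maximum on $1\le a\le k$ is attained at an endpoint. Moreover,

$$f(1,k-1)-f(k,0)=2^{1-k}(k-1)(\lambda-s^2)\ge0.$$

Hence $f(a,b)\le f(1,k-1)=c_k\le c$.

Since $c\ge c_1=(1-\lambda)/2\ge0$, the expected unsatisfied weight is at most $c\,\mathrm{wt}_{\rm opt}+(\mathrm{wt}_{\rm tot}-\mathrm{wt}_{\rm opt})$. Some choice of $T$ does at least as well as the expectation. ∎

We can now prove the main theorem.

**THEOREM 4.3.** *We have $\beta_3=22/27$ and $13/16\le\beta\le22/27$. The upper bounds hold already for satisfiable instances.*

*Proof.* For MAX 3-SAT, take $s=2/3$ and $\lambda=17/27$ in Lemma 4.2. Then

$$c_1=\tfrac5{27},\qquad c_2=\tfrac5{36},\qquad c_3=\tfrac5{27},$$

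so $\beta_3\ge22/27$.

For general instances, take $s=1/2$ and $\lambda=5/8$. Then $c_k=2^{-k}\big((3/2)^k-3k/8-3/4\big)$, which gives

$$c_1=c_2=c_3=\tfrac3{16},\qquad c_4=\tfrac{45}{256},\qquad c_5=\tfrac{159}{1024}.$$

For $k\ge6$ we have $c_k\le(3/4)^6$. All these numbers are at most $3/16$, so $\beta\ge13/16$.

For the upper bounds, let $n\ge3$, and let $\phi_n$ consist of the following clauses:

- $(x_u\vee\bar x_v\vee\bar x_{v'})$ with weight 1, for every index $u$ and every unordered pair $\{v,v'\}$ of other indices;
- $(x_u)$ with weight $w_0=(n-2)^2/8$, for every $u$.

The all-TRUE assignment satisfies $\phi_n$, so $\mathrm{wt}_{\rm opt}=5n^3/8+O(n^2)$.

**CLAIM.** *In every order, at most $n/2$ variables are set TRUE.*

*Proof of the Claim.* Let $p_v$ be $1$, $0$, or $1/2$ according as $x_v$ is TRUE, FALSE, or active. The sum $\sum_vp_v$ starts at $n/2$ and changes by $\pm1/2$ in each step. It suffices to show that whenever the sum equals $n/2$, every active variable $x_u$ has negative bias.

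Put $m=n-1$, and let all sums below run over indices other than $u$. We have $\sum p_v=m/2$, and hence $Q=\sum p_v^2\ge m/4$. Therefore

$$\begin{aligned}
2g(x_u)&=w_0+\sum_{v<v'}p_vp_{v'}-\sum_{v\ne v'}(1-p_v)p_{v'}\\
&=w_0+\frac12\Big(\frac{m^2}4-Q\Big)-\Big(\frac{m^2}4-\frac m2+Q\Big)\\
&\le w_0-\frac{m(m-1)}8<0.
\end{aligned}$$

This proves the claim. ∎

If $pn$ variables are set TRUE, the unsatisfied weight is

$$(n-pn)\left(\binom{pn}2+w_0\right)=\frac{n^3}8(1-p)(4p^2+1)+O(n^2).$$

By the claim $p\le1/2$, and so

$$(1-p)(4p^2+1)=\tfrac{25}{27}+4\big(p-\tfrac16\big)^2\big(\tfrac23-p\big)\ge\tfrac{25}{27}.$$

Thus every order leaves at least a fraction $5/27-O(1/n)$ of the weight unsatisfied. This proves $\beta\le\beta_3\le22/27$. ∎

**COROLLARY 4.4.** *No rule for choosing the order, even a randomized and adaptive rule with unlimited computation, gives Johnson's Algorithm a performance ratio above 22/27 on MAX 3-SAT.*

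*Proof.* Each execution of such a rule is a run of Johnson's Algorithm in some order, and Theorem 4.3 applies. ∎

## 5. TIGHT BOUND FOR FIXED ORDERS

We now require the orders to be chosen before the instance. We first bound a single run in terms of arbitrary numbers $z(x)\in[0,1]$ attached to the variables.

Assume (2), and designate one positive literal in each clause that has one. Given an order and such a clause $C$ of length $k$, let $z_1,\dots,z_k$ be the numbers attached to its variables, in the order processed. Let $p$ be the position of the designated literal. Put

$$S(C)=\sum_{i=1}^k2^{i-1-k}z_i,\qquad L(C)=2^{-k}+S(C)-2^{1-k}z_p.$$

**LEMMA 5.1.** *For every order, $J(\phi,\pi)\ge\sum_Cw_C(1-L(C))$, where the sum is over the clauses with a positive literal.*

*Proof.* By (1), processing $x$ decreases $\Phi$ by at least $z(x)g(x)$. So the final value of $\Phi$ is at most its initial value minus the sum of these products.

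Consider any clause of length $k$, with signs $\epsilon_1,\dots,\epsilon_k$ in the order processed. Let $j$ be the position of its first literal made true, with $j=k$ if there is none. Its contribution to this bound is

$$w_C\,2^{-k}\Big(1-\sum_{i\le j}2^{i-1}\epsilon_iz_i\Big).$$

This is always at most $w_C$.

Suppose now that the clause has a designated literal. The expression in parentheses is at most $1+\sum_{i\le k}2^{i-1}z_i-2^pz_p$ if $p\le j$. It is at most $1+\sum_{i\le k}2^{i-1}z_i-2^{p-1}z_p$ if $p>j$, and in that case $p\ge2$. Either way, the contribution is at most $w_CL(C)$. Subtracting from $\mathrm{wt}_{\rm tot}$ gives the lemma. ∎

Taking $z\equiv1/3$ gives $L(C)=1/3$, which recovers the ratio 2/3 of [1, 3]. To do better, we let $z$ vary from run to run.

**THEOREM 5.2.** *Let $n,K\ge2$ and $\theta=n^{-1/(K-1)}$. Then*

$$\frac23+\frac{\theta}{400}\le\rho(n,K)\le\frac23+\frac{2\theta}3.$$

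*The upper bound holds already for satisfiable instances of MAX 2-SAT.*

*Proof.* Put $d=K-1$.

*The lower bound.* We begin with a packing argument of Gilbert–Varshamov type. For $y\in\mathbb R^d$, set $y_0=y_K=0$ and define

$$\|y\|=\frac1K\sum_{i=1}^K|y_i-y_{i-1}|.$$

The linear map $y\mapsto(y_i-y_{i-1})_{i\le d}$ preserves volume. Also $K^d/d!=\prod_{j=1}^d(1+1/j)^j\le e^d$. So a ball of radius $r=\theta/(2e)$ has volume at most

$$\frac{(2Kr)^d}{d!}\le(2er)^d=\frac1n.$$

We can therefore choose points $y^1,\dots,y^n\in[0,1]^d$, one at a time, at pairwise distance at least $r$.

Let $\delta=r/3$ and $\alpha=1/3+\delta/12$. For $1\le i\le K$, put

$$z^i(x_v)=\alpha+\tfrac13\big(y^v_i-y^v_{i-1}\big)\in[0,1].$$

Write $\operatorname{avg}$ for the average over $i$. For distinct variables $x$ and $x'$,

$$\operatorname{avg}z^i(x)=\alpha,\qquad\operatorname{avg}\big(z^i(x)-z^i(x')\big)^+\ge\delta/2.\tag{5}$$

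The second relation holds because the difference has average 0 and average absolute value at least $\delta$.

Let $\pi_i$ list the variables in nonincreasing order of $z^i$. These orders do not depend on the instance. Apply Lemma 5.1 to $\pi_i$ and $z^i$, and consider a clause $C$ of length $k$ with a designated literal.

*Case 1.* If $k=1$, then $\operatorname{avg}L(C)=(1-\alpha)/2=1/3-\delta/24$.

*Case 2.* Suppose $k\ge2$. By the rearrangement inequality, $S(C)$ is the smallest sum obtainable by matching the coefficients $2^{-k},\dots,1/4,1/2$ with the numbers $z^i$ of the variables of $C$. Fix one matching for all $i$, and let it give $1/2$ to $x$ and $1/4$ to $x'$. Its sum has average $(1-2^{-k})\alpha$. Exchanging the coefficients of $x$ and $x'$ whenever this helps lowers the sum by $\big(z^i(x)-z^i(x')\big)^+/4$. By (5),

$$\operatorname{avg}L(C)\le\alpha-\frac\delta8+2^{-k}(1-3\alpha)\le\frac13-\frac\delta{24}.$$

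So the average of the $K$ runs satisfies weight at least $(2/3+\delta/24)\,\mathrm{wt}_{\rm opt}$. Since $\delta/24=\theta/(144e)>\theta/400$, the lower bound follows.

*The upper bound.* We may assume $\theta<1/2$, since otherwise the bound is trivial. Fix any orders $\pi_1,\dots,\pi_K$. Give the unordered pairs of indices weights $a_{uv}\ge0$ with sum 1. Put

$$d_i(v)=\sum_{x_u\text{ precedes }x_v\text{ in }\pi_i}a_{uv},\qquad b_v=\min_id_i(v),\qquad B=\sum_vb_v.$$

Form the instance with clauses $(x_u\vee\bar x_v)$ and $(\bar x_u\vee x_v)$ of weight $a_{uv}$ for each pair, and $(\bar x_v)$ of weight $b_v$ for each $v$. Clauses of weight zero are omitted. This extends the familiar bad instance consisting of one equivalence and one unit clause [10]. The all-FALSE assignment satisfies every clause, so $\mathrm{wt}_{\rm opt}=2+B$.

Suppose that run $i$ reaches $x_v$ with all earlier variables TRUE. The two clauses shared with a later variable cancel in the bias, and so

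$$g(x_v)=\frac{d_i(v)-b_v}2\ge0.$$

By induction, every run sets all variables TRUE. It satisfies weight 2, for a ratio of $2/(2+B)$.

It remains to make $B$ large. Let $\Delta$ be the simplex of probability vectors in $\mathbb R^K$, and let $\ell_i(u,v)$ be the index of the later of $x_u,x_v$ in $\pi_i$. Then

$$B=\min_{P_1,\dots,P_n\in\Delta}\ \sum_{\{u,v\}}a_{uv}\sum_iP_{\ell_i(u,v)}(i).$$

The expression being minimized is bilinear in $a$ and $P$. By the minimax theorem,

$$\max_aB=\min_P\max_{u\ne v}\sum_iP_{\ell_i(u,v)}(i)\ge\min_P\max_{u\ne v}\sum_i\min\{P_u(i),P_v(i)\}.\tag{6}$$

Fix $P$ and let $\theta<\eta<1$. The $n$ sets $(1-\eta)P_v+\eta\Delta$ lie in $\Delta$, and each occupies a fraction $\eta^d>1/n$ of its $d$-dimensional volume. Two of them therefore meet. That is,

$$(1-\eta)P_u+\eta R=(1-\eta)P_v+\eta R'$$

for some $u\ne v$ and $R,R'\in\Delta$. This gives $(1-\eta)\big(P_u(i)-P_v(i)\big)^+\le\eta R'(i)$ for all $i$. Summing over $i$, we find

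$$\sum_i\min\{P_u(i),P_v(i)\}\ge1-\frac\eta{1-\eta}.$$

Let $\eta$ tend to $\theta$. By (6), some choice of $a$ has $B\ge(1-2\theta)/(1-\theta)$. For this choice, every run has ratio at most

$$\frac{2-2\theta}{3-4\theta}=\frac23+\frac{2\theta}{9-12\theta}\le\frac23+\frac{2\theta}3.\qquad∎$$

**COROLLARY 5.3.** *For fixed $0<\varepsilon<1/400$, the least $K$ with $\rho(n,K)\ge2/3+\varepsilon$ is $\Theta(\log n)$.*

*Proof.* By Theorem 5.2, it is necessary that $\theta\ge3\varepsilon/2$ and sufficient that $\theta\ge400\varepsilon$. ∎

Two questions remain open. First, we have not determined $\beta$, although Theorem 4.3 confines it to an interval of length less than 0.0024. The parameters that are tight for MAX 3-SAT give $c_4=295/1296>5/27$, so a proof of $\beta=22/27$ would need a better treatment of long clauses. Second, the orders in Section 4 depend on an optimal assignment. We do not know whether an order attaining 13/16 can be found in polynomial time.

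## APPENDIX

The constant in Theorem 5.2 is small because the theorem covers all $K$. A logarithmic number of orders gives a substantial gain.

**THEOREM A.1.** *For $n\ge2$, $\varepsilon>0$, and $K=\lceil2\varepsilon^{-2}\ln n\rceil$, we have $\rho(n,K)\ge\sqrt2/2-\varepsilon$.*

*Proof.* Choose all $z^i(x)\in\{0,1\}$ independently, with mean $\tau=\sqrt2-1$. Let $\pi_i$ list first the variables with $z^i(x)=1$. If a clause of length $k$ contains $\nu$ such variables, then

$$L(C)=2^{\nu-k}-2^{1-k}z_p\in[0,1].$$

Its expectation is $2^{-k/2}-2^{1-k}\tau$. This equals $1-\sqrt2/2$ for $k=1,2$, and $1/4$ for $k=3$. For $k\ge4$, fix four variables of $C$, and let $\nu'$ of them have $z^i=1$. Then $L(C)\le2^{\nu'-4}$, and this bound has expectation $1/4$.

All clauses are thus controlled by

$$n+2\binom n2+3\binom n3+\binom n4<n^4$$

quantities. Each lies in $[0,1]$ and has expectation at most $1-\sqrt2/2$. By Hoeffding's inequality [4], the average of one such quantity over the $K$ runs exceeds its expectation by more than $\varepsilon$ with probability at most $e^{-2K\varepsilon^2}\le n^{-4}$. Hence for some choice of the $z^i$, none of them does. Lemma 5.1 completes the proof. ∎

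Together with Theorem 5.2, this shows that $\Theta(\log n)$ orders are necessary and sufficient for every fixed ratio strictly between $2/3$ and $\sqrt2/2$. All $n!$ orders give more than 3/4 by Theorem 4.3, but no family of subexponential size does.

**THEOREM A.2.** *There is a constant $c>0$ such that $\rho(n,K)<3/4$ for all sufficiently large $n$ and all $K\le2^{cn}$.*

*Proof.* Poloczek and Schnitger [9] proved that the expected ratio of Johnson's Algorithm under a uniformly random order is less than 3/4 on some instance. Fix such an instance, with $n_0$ variables and expected ratio $3/4-\gamma$. Take $m=\lfloor n/n_0\rfloor$ disjoint copies, and name their variables by a uniformly random injection into $\{x_1,\dots,x_n\}$.

A fixed order induces independent uniform orders on the copies. Its ratio is therefore the average of $m$ independent variables in $[0,1]$ with mean $3/4-\gamma$. By Hoeffding's inequality, this ratio reaches 3/4 with probability at most $e^{-2\gamma^2m}$. If $K<e^{2\gamma^2m}$, then for some naming all $K$ orders stay below 3/4. ∎
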